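# The Optimal Consistency of Deterministic $(1+\epsilon)$-Competitive $(k,z)$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Jiang, Wu and Zhao (2025) maintain a $(1+\epsilon)$-approximate $(k,z)$-Clustering of a stream with $\tilde O_\epsilon(k)$ center changes. Their bound hides a factor $(z/\epsilon)^{O(z)}$. We determine how much of this factor deterministic algorithms need. For fixed $z\ge1$, small $\epsilon$, $k$ above a constant, and sufficiently long streams of polynomial aspect ratio (with repeated points allowed), the optimal consistency is

$$\Theta_z\Big(\frac k\epsilon\,\min\{k,\epsilon^{-\kappa}\}\,\log n\Big).$$

If the candidate center set is arbitrary, then $\kappa=z$. If centers may lie anywhere in a Euclidean space of unrestricted dimension, then $\kappa=\max\{z/2,z-1\}$ for $z>1$, and $\kappa=1$ for $z=1$. For $k$-Means with large $k$, the dependence on $\epsilon$ is thus $\epsilon^{-3}$ in the first model and $\epsilon^{-2}$ in the second. With arbitrary candidates, a factor $z^{(1-o(1))z}$ is needed even for a constant ratio. The upper bounds use an exact offline solver. The lower bounds extend to randomized algorithms against adaptive adversaries.

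## 1 Introduction

In online $(k,z)$-Clustering, points arrive one at a time. After each arrival, the algorithm reports at most $k$ centers from a candidate set $\mathcal C$. The cost is the sum of the $z$-th powers of the distances from the points to their nearest centers, so $z=1$ is $k$-Median and $z=2$ is $k$-Means. The *consistency* is the total number of center changes (Lattanzi & Vassilvitskii, 2017).

Lattanzi and Vassilvitskii showed that a constant ratio requires roughly $k\log n$ changes. Fichtenberger et al. (2021) matched this for $k$-Median up to polylogarithmic factors. Chan et al. (2025) then reached ratio $1+\epsilon$ for every $z$, with consistency $dk\operatorname{poly}(\epsilon^{-z}\log(n\Delta))$ in dimension $d$ and aspect ratio $\Delta$. They sample a coreset and feed it to a subroutine that is deterministic when given an exact solver. The subroutine makes $2^{O(z\log z)}\epsilon^{-(8z-2)}\log^2\Delta$ amortized changes per weighted point (their Lemmas 3.3 and C.6).

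The factor $(z/\epsilon)^{O(z)}$ enters through their count of well separated center pairs. The known lower bound does not grow with $1/\epsilon$ or with $z$, so this factor could be an artifact of that argument.

### 1.1 Our Results

We show that a factor of this form is inherent for deterministic algorithms, and we find its exact exponent. We consider two models. With *general candidates*, $\mathcal C$ is any fixed, known subset of a metric space. With *free centers*, $\mathcal C=\mathbb R^d$. Define $\kappa$ as follows.

| Model | $z=1$ | $1<z\le2$ | $z\ge2$ |
|---|---|---|---|
| General candidates | $1$ | $z$ | $z$ |
| Free centers | $1$ | $z/2$ | $z-1$ |

**Theorem 1.1** (Informal; see Theorem 3.1). *Fix $z$. For small $\epsilon$, $k$ above a constant, $n\ge\operatorname{poly}(k/\epsilon)$ and $\Delta=\operatorname{poly}(n)$, the best consistency of a deterministic $(1+\epsilon)$-competitive algorithm is $\Theta_z(k\epsilon^{-1}\min\{k,\epsilon^{-\kappa}\}\log n)$ in both models.*

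All hard instances are Euclidean, and for $z>1$ they have dimension $O_z(\log(1/\epsilon))$. With free centers, the exponent is discontinuous at $z=1$. For example, $z=3/2$ gives $\epsilon^{-7/4}$, while $k$-Median and $k$-Means both give $\epsilon^{-2}$.

The superexponential dependence on $z$ is also necessary.

**Theorem 1.2** (Informal; see Theorem 5.1). *With general candidates and any constant ratio, a deterministic algorithm can be forced to make $k^2/2$ changes on $O(k^2)$ points, for every $k$ up to $z^{(1-o(1))z}$.*

**Scope.** Our adversary reads the algorithm's output. The lower bounds therefore apply to the subroutine of Chan et al. and to any deterministic replacement for it. They do not cover randomized algorithms on streams fixed in advance, which is the setting of their final theorem. Like their $(1+\epsilon)$ result, our algorithm calls an exact solver, so it may take exponential time.

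### 1.2 Technical Overview

**Lower bound.** A block of the hard instance has $K$ *sites* and a *hub*, with one center too few. The center of one site must move toward the hub. Its new position determines which of $\Theta(K)$ distant *clients* it serves. Each remaining client pulls its own nearby center by $\Theta(\epsilon)$.

Sites are placed at the words of an error-correcting code, so a change of site moves $\Omega(K)$ centers. The adversary makes the chosen site heavier by a factor $1+\Theta(\epsilon)$, as in the paging lower bound of Sleator & Tarjan (1985). This can be repeated $\Omega(K/\epsilon)$ times before the weights double.

Each pulled center is held in place by a small point set that we call a *spring*. A spring must yield to one client, yet be too heavy to lose its center. We build springs that are $\epsilon^{-\kappa}$ times heavier than a client, which allows $K\approx\epsilon^{-\kappa}$.

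**Upper bound.** Let $h$ be roughly the number of centers that can be dropped at a constant-factor loss. We run local search and rebuild when the ratio exceeds $1+\epsilon$. There are about $(k/h)\epsilon^{-1}\log(n\Delta)$ rebuilds. All but $O(h\epsilon^{-\kappa})$ optimal centers have isolated, concentrated clusters. We represent these by *anchors*, which survive a rebuild unless enough new data has arrived near them. The factors of $h$ cancel.

### 1.3 Related Work

Retaining isolated centers across phases is the idea of Fichtenberger et al. (2021), which Chan et al. (2025) refined to ratio $1+\epsilon$. Paying for swaps with the cost increases caused by insertions follows Guo et al. (2021). They obtained a deterministic constant ratio with $O(k^2\log n\log(n\Delta))$ changes. We also use the projection argument of Chrobak et al. (2006) and radii in the style of Mettu & Plaxton (2003). Our scores resemble the online sensitivities used for coresets.

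Woodruff & Zhou (2026) prove a recourse lower bound linear in $1/\epsilon$ for low-rank approximation. Bhattacharya et al. (2025) and Fan (2026) study $k$-Median with deletions. Cohen et al. (2026) study adaptive inputs to the Meyerson sketch, and Coester et al. (2026) charge for the distance that centers move. We know of no published lower bound for consistent clustering whose exponent of $1/\epsilon$ grows with $z$.

## 2 Preliminaries

The stream is $p_1,\dots,p_n$, and $P_t$ is the multiset of its first $t$ points. The aspect ratio $\Delta$ is the ratio of the largest to the smallest nonzero distance between input points. Balls are closed.

Let $\operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C)^z$, extended linearly to weighted sets. Its minimum over sets of at most $j$ candidates is $\mathrm{OPT}_j(P)$, and $\mathrm{OPT}=\mathrm{OPT}_k$. We assume that minima over candidates are attained, as they are when $\mathcal C$ is finite or closed in $\mathbb R^d$.

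An algorithm with outputs $C_t$ is *$\rho$-competitive* if $\operatorname{cost}(P_t,C_t)\le\rho\,\mathrm{OPT}(P_t)$ for all $t$. Its consistency is $\sum_t|C_t\setminus C_{t-1}|$.

For $z>1$ and $a,b\in\mathbb R^d$, we use the standard estimate

$$\|a+b\|^z-\|a\|^z-z\|a\|^{z-2}\langle a,b\rangle=\Theta_z\big(\|b\|^2(\|a\|+\|b\|)^{z-2}\big).\tag{1}$$

It follows from Taylor's formula, since the Hessian of $\|w\|^z$ has eigenvalues $z\|w\|^{z-2}$ and $z(z-1)\|w\|^{z-2}$.

## 3 Framework and Proof of Main Theorem

**Theorem 3.1.** *Fix $z\ge1$ and either model, and let $\Gamma=k\epsilon^{-1}\min\{k,\epsilon^{-\kappa}\}$.*

1. *There are $\epsilon_0,k_0,c>0$, depending only on $z$, such that the following holds for $\epsilon\le\epsilon_0$, $k\ge k_0$ and $n\ge(k/\epsilon)^c$. Every deterministic $(1+\epsilon)$-competitive algorithm makes $\Omega_z(\Gamma\log n)$ changes on some Euclidean stream of at most $n$ points with $\Delta\le(k/\epsilon)^c$. The dimension is $O_z(\log(1/\epsilon))$ for $z>1$ and $O(\epsilon^{-3})$ for $z=1$.*
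2. *For all $k\ge1$ and $0<\epsilon\le1$, some deterministic $(1+\epsilon)$-competitive algorithm has consistency $O_z(\Gamma\log(n\Delta))$. For general candidates, its consistency is at most $2^{O(z)}k\epsilon^{-1}\min\{k,(z/\epsilon)^z\}\log(n\Delta)$.*

Part 2 is proved in Section 6 and the appendices. Part 1 follows from the next lemma, which is proved in Section 4. Put $\lambda=0.7^z$.

**Lemma 3.2** (Hard block). *There is $c_1\in(0,1)$, depending only on $z$, with the following property. Fix $\Lambda\ge1$, let $\epsilon$ be sufficiently small, put $x=\Lambda\epsilon$, and let $2\le K\le c_1x^{-\kappa}$ be an integer. Then there are an integer $N=\Theta(K)$, a number $A\in[c_1,1/c_1]$, and a weighted instance of diameter $O(1)$ with $K$ distinguished points, called sites. Each site may have weight $1$ (unraised) or $1+x$ (raised). For a nonempty center set $C$, let*

$$e(C)=\operatorname{cost}(C)+\lambda(|C|-K-N)-A.$$

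*For every choice of raised sites:*

1. *If some site is unraised, then some $K+N$ candidates have cost at most $A+o(\epsilon)$.*
2. *Every $C$ has $e(C)\ge-o(\epsilon)$.*
3. *Every $C$ with $e(C)\le c_1x$ can be assigned an unraised site, which it is said to select. If $C$ and $C'$ select different sites, possibly under different site weights, then $|C'\setminus C|\ge N/4$.*

*The dimension is as in Theorem 3.1. The number of points, the weights, their reciprocals, and the reciprocal of the minimum distance are all $\epsilon^{-O(1)}$.*

*Proof of Theorem 3.1(1).* Let $\Lambda=16/c_1^2$. Take the largest admissible $K$ with $K+N\le k$, so $K=\Theta(\min\{k,\epsilon^{-\kappa}\})$. Place $b=\lfloor k/(K+N)\rfloor$ blocks and $k-b(K+N)$ isolated unit-weight points along a line. Their spacing is a large constant times $k$.

Represent weight $w$ by $\lceil Yw\rceil$ copies, where initially $Y=\epsilon^{-O(1)}$ makes every $Yw\ge1/\epsilon$. The output is then a $(1+3\epsilon)$-approximation for the unrounded weights.

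Suppose every block has an unraised site. By item 1, the output has cost $O(k)$, so it has a center within distance $O(k)$ of every block and isolated point. Assign to each block the centers within a third of the spacing. These centers serve the block, and at most $b(K+N)$ centers are assigned in total. The average of $e$ over the blocks is therefore at most $3\epsilon A+o(\epsilon)$. By item 2 and Markov's inequality, the fraction of blocks with $e>c_1x$ is at most $4/(c_1^2\Lambda)=1/4$. Call the other blocks *good*.

A *cycle* starts with all sites unraised and has $K$ rounds. In each round, the adversary reads the output and raises the selected site of every good block. Every block has an unraised site at every reading. At least $b/2$ blocks are good at two consecutive readings, and each of them selects two different sites. By item 3, a cycle forces $(K-1)bN/8=\Omega(kK)$ changes.

After a cycle, multiply $Y$ by $1+x$ and declare all sites unraised. This requires only insertions. After $i$ cycles the stream has at most $(1+x)^i(k/\epsilon)^{O(1)}$ points, so $\Omega(\epsilon^{-1}\log n)$ cycles fit. ∎

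The data can be placed on an integer grid, as in Chan et al. Indeed, by Minkowski's inequality, rounding to a grid of width $(\epsilon/k)^{O(1)}$ changes all costs by a factor $1\pm o(\epsilon)$. Also, one cycle raises only $O(k)$ sites and increases the optimum by a factor of at most $1+x$. Any deterministic version of their Lemma 3.3 therefore needs $\Omega(\min\{k,\epsilon^{-\kappa}\})$ amortized changes per weighted point.

## 4 The Hard Block: Proof of Lemma 3.2

Constants in this section depend only on $z$. The $o(\cdot)$ terms refer to $\epsilon\to0$ with $z$ and $\Lambda$ fixed, uniformly in $K$.

By Hoeffding's inequality, there are $s_1,\dots,s_K\in\{\pm D^{-1/2}\}^D$, with $D=O(\log K)$, any two of which differ in at least $0.49D$ coordinates. Thus $\|s_j-s_l\|\ge1.4$ for $j\ne l$.

We work in $\mathbb R^D\times\mathbb R^D\times\mathbb R$. The $s_j$ and the standard basis $e_1,\dots,e_D$ lie in the first factor. Copies $s'_j$ lie in the second factor, and $e_0$ is the unit vector of the third. Let $y_0=e_0/10$.

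### 4.1 Sites and Hub

The sites are the points $s_j$. Together with the hub, they form the *selector*.

**Lemma 4.1.** *There are a weighted hub, a function $H\ge0$, and constants $H_0\ge0$, $\tau\in(0,1)$ and $\varphi\in(0,\lambda)$ such that the following hold, where $m_j=(1-\tau)s_j+\tau y_0$.*

1. *If $|C|=O(\epsilon^{-\kappa})$, the hub costs at least $H_0+\min_{c\in C}H(c)-o(\epsilon)$ under $C$. It costs $H_0+H(m_j)$ when served by $m_j$.*
2. *The function $H(c)+\|c-s_j\|^z$ equals $\varphi$ at $m_j$, and is at least $\varphi+\Omega(\min\{1,\|c-m_j\|^2\})$ everywhere.*

*Proof.* For $z>1$, the hub is the point $y_0$ with weight $2^{-z}$. Take $H_0=0$ and $H(c)=2^{-z}\|c-y_0\|^z$. The function in item 2 is minimized in the interior of the segment from $s_j$ to $y_0$. Its minimum is at most $(\sqrt{1.01}/2)^z<\lambda$.

For $z=1$, add $m=\lceil\epsilon^{-3}\rceil$ coordinates with basis $e'_1,\dots,e'_m$. The hub consists of the points $y_0+e'_a$, each of weight $5/(3m)$. Let $\bar c$ be $c$ with the new coordinates set to zero, and take

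$$H_0=\tfrac53,\qquad H(c)=\tfrac53\Big(\sqrt{1+\|\bar c-y_0\|^2}-1\Big).$$

Suppose $c$ serves $i$ hub points. By convexity, averaging the corresponding $i$ coordinates of $c$ does not increase their total distance. That total is therefore at least

$$i\sqrt{\|\bar c-y_0\|^2+1-1/i}\ \ge\ i\sqrt{\|\bar c-y_0\|^2+1}-1.$$

Summing over centers gives item 1, with error $O(|C|/m)=o(\epsilon)$. The function in item 2 has zero gradient at the point of the segment at distance $3/4$ from $y_0$. Its value there is $\sqrt{1.01}-1/3<0.7$.

In both cases the function is convex, and it is smooth near $m_j$ with positive definite Hessian. This gives the growth bound. By rotational symmetry, the constant does not depend on the dimension. ∎

Let $\xi=\epsilon\ln(1/\epsilon)$. We scale the selector by $\xi$ about the origin and multiply its weights by $\xi^{-z}$, which preserves costs. The site weights $w_j\in\{1,1+x\}$ in Lemma 3.2 are measured in this unit.

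### 4.2 Clients and Springs

Let $\sigma=\tau/40$ and $a=\sqrt{1-2\sigma^2}$. The clients are the $N=2D\lceil K/D\rceil$ unit vectors

$$q=ae_0\pm\sigma e_r+\sigma s'_i,\qquad r\le D,\quad i\le\lceil K/D\rceil.$$

They are pairwise at least $1.4\sigma$ apart. Call $q$ *positive* or *negative for $j$* according to the sign of $\langle q,s_j\rangle=\pm\sigma/\sqrt D$. Exactly half of the clients are positive for $j$. Two different sites give different signs to at least $0.49N$ clients.

Put $\ell=1-4a\sigma\xi$ and $g=(1-\tau)\sigma\xi/\sqrt D$, and note that $g/x\to\infty$. For bounded $c$ we have $\|q-\xi c\|=1-\xi\langle q,c\rangle+O(\xi^2)$. Also $\langle q,m_j\rangle\ge\sigma\ge\langle q,s_l\rangle$ for all $l$. Hence

$$\operatorname{dist}\big(q,\{\xi m_j\}\cup\{\xi s_l:l\ne j\}\big)=\begin{cases}\ell-g\pm o(\epsilon)&\text{if $q$ is positive for $j$,}\\ \ell+g\pm o(\epsilon)&\text{if $q$ is negative for $j$.}\end{cases}\tag{2}$$

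The *rest position* of $q$ is $b_q=(1+\ell)q$, at distance $\ell$ from $q$. Let $b'_q=b_q-xq$. The *zone* of $q$ is the ball of radius $\sigma^2/10$ around $b_q$. The zones are disjoint. Since $\|b_{q'}-q\|^2=\ell^2+(1+\ell)\|q-q'\|^2$, every other zone is at distance at least $\ell+\sigma^2/2$ from $q$.

With general candidates, we take $\mathcal C$ to consist of all data points and the points $\xi m_j$.

**Lemma 4.2** (Springs). *There is a point set within $o(1)$ of $b_q$, of total weight $\Theta(x^{-\kappa})$, whose cost at a candidate $c$ in the zone is $\psi_0+\psi(c)$. Here $\psi_0$ is a constant, and:*

1. *$\psi\ge0$, $\psi(b_q)=0$ and $\psi(b'_q)\le x/4$;*
2. *$\psi(c)=\Omega(x)$ if $\|c-b_q\|>x/(4z)$;*
3. *$\psi(c)\ge z\|c-b_q\|-O(x)$.*

*Proof.* Write $r=\|c-b_q\|$. In each case, the three properties follow from the formula for $\psi$.

*General candidates, or $z=1$.* Put weight $(1+x/4)x^{-z}$ at $b_q$ and weight $x^{-z}$ at $b'_q$. Then $\psi_0=1$ and $\psi(b'_q)=x/4$. With general candidates, the zone contains no other candidate. With free centers and $z=1$, we have $\psi(c)=r/4+(r+\|c-b'_q\|-x)/x$. This is at least $r/4$ always, and at least $r/x$ when $r\ge2x$.

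*Free centers, $z\ge2$.* Put weight $x^{1-z}/4$ at $b_q$. Then $\psi(c)=(x/4)(r/x)^z$.

*Free centers, $1<z<2$.* Put weight $\gamma x^{-z/2}$ at each of $b_q\pm\sqrt x\,q$, for a small constant $\gamma$. The linear terms in (1) cancel. Hence $\psi(c)=\Theta(\gamma r^2/x)$ for $r\le\sqrt x$, and $\psi(c)=\Theta(\gamma(r/\sqrt x)^z)$ otherwise. ∎

Let $\nu$ be the minimum of $\psi(c)+\|q-c\|^z$ over candidates in the zone. It does not depend on $q$. Properties 1 and 3 give

$$\ell^z-O(x)\le\nu\le\ell^z-x/2.\tag{3}$$

Choose a constant $\beta>0$ with $\beta(\psi_0+1)\le(\lambda-\varphi)/2$. Give each client weight $\beta/N$, and multiply the spring weights by $\beta/N$. We have $N=O(c_1x^{-\kappa})$. So, for small $c_1$, a spring costs at least $2$ unless some center is within $\sigma^2/40$ of its rest position. Define

$$A=H_0+\varphi+\beta\Big(\psi_0+\frac{(\ell-g)^z+\nu}2\Big)\le H_0+\lambda-\Omega(1).\tag{4}$$

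### 4.3 Near-Optimal Solutions

For item 1 of Lemma 3.2, pick an unraised site $j$. Open $\xi m_j$ and all $\xi s_l$ with $l\ne j$. Open $b_q$ for each positive client, and a candidate attaining $\nu$ for each negative client. By (2), the cost is at most $A+o(\epsilon)$.

For items 2 and 3 we may assume $e(C)\le x$. In particular, $|C|\le K+N+O(1)$.

**Counting centers.** Some center is within $1/2$ of the origin, since otherwise the sites cost at least $K(3\xi)^{-z}\gg K+N$. The selector is therefore served by the set $C_0$ of centers outside the zones.

Two sites with a common center cost at least $2\lambda$ together. By averaging, $i\ge2$ sites with a common center cost at least $i\lambda$. So if the sites use only $K-i$ centers, with $i\ge1$, they cost at least $(i+1)\lambda$. Consequently,

$$\text{selector cost}+\lambda(|C_0|-K)\ge H_0-o(\epsilon).$$

This bound improves by $\lambda$ unless $|C_0|=K$ and the sites have distinct centers.

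Next consider a zone with $i$ centers. Its spring cost plus $\lambda(i-1)$ is nonnegative. This quantity is at least $\lambda$ unless $i=1$ and the center is within $\sigma^2/40$ of $b_q$.

By (4), any of these improvements by $\lambda$ would give $e(C)=\Omega(1)$. Hence $C_0=\{\xi c_1,\dots,\xi c_K\}$, where $\xi c_l$ serves site $l$. Each zone contains exactly one center $c_q$, which serves its spring.

**Locating the selector centers.** Let $j$ minimize $H(c_j)$. Let $\delta$ be the largest of $\|c_j-m_j\|$ and the numbers $\|c_l-s_l\|$ for $l\ne j$. The total cost is $O(1)$, so $\delta=O(1)$. With $\zeta=\max\{2,z\}$, Lemma 4.1 shows that the selector costs at least

$$H_0+\varphi+\Omega(\delta^\zeta)+(w_j-1)\|c_j-s_j\|^z-o(\epsilon).\tag{5}$$

Let $d_q=\operatorname{dist}(q,C\setminus\{c_q\})$, so $d_q\ge1-O(\xi)$. A client and its spring together cost $(\beta/N)(\psi_0+F_q)$, where

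$$F_q=\psi(c_q)+\min\{d_q,\|q-c_q\|\}^z.$$

By (3), $F_q\ge1-O(\xi)$. Comparing with (4) and (5) gives $\delta^\zeta=O(\xi)$, and so $\xi\delta=o(\epsilon)$. Thus $d_q$ obeys the estimate (2).

**Locating the other centers.** Say that $c_q$ is *at rest* if $\|c_q-b_q\|\le x/(4z)$. Call $q$ *wrong* if it is positive for $j$ and $c_q$ is not at rest, or if it is negative for $j$ and $c_q$ is at rest.

For positive $q$, (3) and $g\gg x$ give $\nu\ge(\ell-g)^z+x$. Hence

$$F_q\ge(\ell-g)^z+\min\{\psi(c_q),x\}-o(\epsilon).$$

For negative $q$, we have $d_q\ge\ell$, so $F_q\ge\nu$. If $c_q$ is also at rest, then $F_q\ge\ell^z-x/4\ge\nu+x/4$.

Add these bounds to (5), using Lemma 4.2(2) and $\|c_j-s_j\|\ge\tau-o(1)$. For a constant $c_2>0$ that does not depend on $\Lambda$ or $c_1$, we get

$$e(C)\ge c_2x\Big(\mathbf 1[j\text{ is raised}]+\frac{\#\text{wrong clients}}N\Big)-o(\epsilon).$$

This proves item 2. Take $c_1\le c_2/20$. If $e(C)\le c_1x$, then $j$ is unraised and at most $N/10$ clients are wrong. We let $C$ select $j$.

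If $C'$ selects another site, at least $0.29N$ clients have different signs for the two sites and are wrong in neither solution. The center in each such zone is at rest in exactly one of $C$ and $C'$. This proves item 3. ∎

## 5 Large Powers at a Constant Ratio

**Theorem 5.1.** *Let $\rho\ge2$ be an integer, $z\ge16\ln(8\rho)$, and $k\le\frac1{4\rho}\big(\frac z{8\ln(8\rho)}\big)^z$. For some finite $\mathcal C\subset\mathbb R^k$, every deterministic $\rho$-competitive algorithm makes at least $k^2/2$ changes on some stream of $O(\rho k^2)$ points with aspect ratio $O(z)$.*

*Proof.* Let $\delta=4\ln(8\rho)/z\le1/4$, and let $a_0,\dots,a_k$ be a regular simplex with unit edges. The candidates are $p_{ji}=a_j+\delta(a_i-a_j)$ for $i\ne j$. Group $j$ consists of the $k$ points $p_{ji}$, which are pairwise at distance $\delta$.

We have $\|p_{ji}-p_{ij}\|=1-2\delta$. Projecting onto the edges at $a_j$ shows that every other candidate outside group $j$ is at distance at least $1-3\delta/2$ from $p_{ji}$. The $z$-th powers of these two distances differ by a factor of at least $(1+\delta/2)^z\ge8\rho$.

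Insert every candidate once. To *raise* a group, insert $3\rho k$ more copies of one of its points. Let $Z=k(1-2\delta)^z$. While some group $j$ is unraised, the solution $\{p_{ij}:i\ne j\}$ costs at most $Z+4\rho k^2\delta^z\le2Z$. The output then costs at most $2\rho Z$.

Some group $j$ contains no output center. It is unraised, since otherwise it would cost more than $3\rho Z$. Moreover, the output contains at least $3k/4$ of the points $p_{ij}$, because each missing one makes $p_{ji}$ cost at least $8\rho Z/k$.

Raise group $j$ and repeat. The sets $\{p_{ij}:i\ne j\}$ are disjoint for different $j$, so each of $k$ raises forces at least $k/2$ changes. ∎

Each raise is a single weighted insertion, and the optimum stays in $[Z,2Z]$. So the factor $2^{O(z\log z)}$ in Lemma C.6 of Chan et al. cannot be replaced by $2^{o(z\log z)}$.

## 6 A Matching Algorithm

From now on, $\lesssim$ hides factors $2^{O(z)}$. Put $\eta=\epsilon/(16z)$ and $M=3\cdot17^z$. For general candidates or $z=1$, let $\theta=(\eta/4)^z$. For free centers with $z>1$, let $\theta=c_z\eta^\kappa$ for a sufficiently small constant $c_z$. In either case $\theta\le8^{-z}/2$. We will prove that the consistency is

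$$\lesssim k\epsilon^{-1}\min\{k,1/\theta\}\log(n\Delta),\tag{6}$$

which gives Theorem 3.1(2).

While at most $k$ distinct points have arrived, open a nearest candidate to each. This is optimal and makes at most $k$ changes. Let $t_0$ be the first time with $k+1$ distinct points.

For $B\ge\mathrm{OPT}(P)$, let $h(P,B)$ be the largest power of two $h\le k$ with $\mathrm{OPT}_{k-h+1}(P)\le MB$. At time $t\ge t_0$, let $B$ be the power of two with $B/2<\mathrm{OPT}(P_t)\le B$, and set

$$h=h(P_t,B),\qquad\mu=B/h,\qquad f=B/k\le\mu.$$

A *stage* is a maximal time interval on which $(B,h)$ is constant.

**Definition 6.1** (Tight centers and anchors). Let $V$ be optimal for the current data $P$, with clusters $P_v$. Let $R_v$ be the least $R$ with $R^z|P\cap\operatorname{ball}(v,R)|\ge\mu$. The center $v$ is *crowded* if another center of $V$ is within $16R_v$ of it. It is *tight* if it is not crowded and $\operatorname{cost}(P_v,v)\le\theta\mu$.

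An *anchor* created for a tight center $v$ is a triple $(u,y,R)$ with $y=v$ and $R=R_v$. Its *region* is $W=\operatorname{ball}(y,R)$. The candidate $u$ minimizes $\operatorname{cost}(P\cap W,u)$ at the time of creation.

**Rebuild.** Compute an optimal $V$. If $h>\theta k$, return $V$. Otherwise, *match* each existing anchor $(u,y,R)$ to a tight center $v$ with $\operatorname{dist}(y,v)\le R/4$, if there is one. Keep a matched anchor if

$$R\le4R_v\quad\text{and}\quad\operatorname{cost}(P\cap W,u)\le\operatorname{cost}(P\cap W,v)+\eta\big(f+\operatorname{cost}(P_v,v)\big).\tag{7}$$

A matched anchor that violates (7) *fails*. Discard all failed and unmatched anchors, and create an anchor for every tight center that lacks one. Return $V$ with each tight center replaced by the candidate $u$ of its anchor.

After a rebuild, the region belonging to $v$ lies in $\operatorname{ball}(v,5R_v)$. Tight centers are not crowded, so the regions are disjoint. In particular, two anchors are never matched to the same center. Also, all data in $\operatorname{ball}(v,8R_v)$ belongs to $P_v$.

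**Descend.** A *swap* adds one candidate and removes at most one center, leaving at most $k$ centers. If $h\ge2$, repeatedly apply a best swap as long as it lowers the cost by more than $\mu$. If $h=1$, do nothing.

**Algorithm 1.** On the arrival of $p_t$, for $t\ge t_0$:

1. If a stage begins, discard all anchors and Rebuild.
2. Otherwise, Descend. If the cost then exceeds $(1+\epsilon)\mathrm{OPT}(P_t)$, Rebuild.
3. Descend, and report the solution.

# Appendices

## A Stages and Scores

**Lemma A.1** (Deletion). *Let $|C|\le k$ and $1\le g<k$. Suppose $\operatorname{cost}(P,C)$ and $\mathrm{OPT}_{k-g}(P)$ are both at most $T$. For each $j\le g$, one can remove at most $j$ centers from $C$ so that at most $k-j$ remain and the cost rises by at most $3^zTj/g$.*

*Proof.* Let $O$ be optimal with $k-g$ centers, and let $C'$ consist of their nearest neighbors in $C$. Then $\operatorname{dist}(p,C')\le2\operatorname{dist}(p,O)+\operatorname{dist}(p,C)$, so $\operatorname{cost}(P,C')\le3^zT$ by Minkowski's inequality. Pad $C$ to size $k$ with dummy centers that have empty clusters. At least $g$ centers lie outside $C'$. Remove the $j$ of them whose clusters are cheapest to serve from $C'$. ∎

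**Lemma A.2.** *The number of doublings of $B$ and the number of stages are both $\lesssim\log(n\Delta)$.*

*Proof.* Scale the smallest nonzero distance to $1$, and let $a=\operatorname{dist}(p_1,\mathcal C)$. From time $t_0$ on, the optimum lies between $\max\{1/2,a\}^z$ and $n(a+\Delta)^z$. This bounds the number of doublings.

For fixed $B$, insertions cannot increase $h$. Now suppose $g=h(P,2B)-1\ge1$. Apply Lemma A.1 to an optimal solution, with $T=2MB$ and $j=\lfloor g/(4\cdot3^z)\rfloor$. This gives $\mathrm{OPT}_{k-j}(P)\le B+MB/2\le MB$, so $h(P,B)\ge(j+1)/2$. Each doubling therefore increases $\log h$ by $O(z)$. Since $1\le h\le k<n$, the number of decreases of $h$ is also $\lesssim\log(n\Delta)$. ∎

For $t>t_0$, let $f_t$ be the value of $f$ at time $t$. Define the *score* of $p_t$ by

$$\pi_t=\frac{\operatorname{dist}(p_t,\mathcal C)^z}{f_t}+\inf_{r\ge0}\Big(\frac{r^z}{f_t}+\frac1{|P_t\cap\operatorname{ball}(p_t,r)|}\Big).$$

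Considering radii above and below $r$ shows that, for every $r\ge0$ and $P\supseteq P_t$,

$$\pi_t\ge\min\Big\{\frac{r^z}{f_t},\ \frac1{|P\cap\operatorname{ball}(p_t,r)|}\Big\}.\tag{8}$$

**Lemma A.3.** $\sum_t\pi_t\lesssim k\log(n\Delta)$.

*Proof.* For each value of $B$, the first terms of the scores sum to at most $k$. For the second terms, let $w_l=2^{-lz}$ and $r_l=2^{-l}f^{1/z}$, and define

$$G(P,w,r)=\min_Y\big(|Y|+w\,|\{p\in P:\operatorname{dist}(p,Y)>r\}|\big),\qquad\Phi(P,f)=\sum_{l\ge0}G(P,w_l,r_l).$$

Here $Y$ ranges over finite, possibly empty, subsets of the metric space. At time $t$, we first double $f$ as often as needed, and then insert $p_t$.

*Insertions.* No term of $\Phi$ decreases. Let $l\ge0$ be least with $w_l|P_t\cap\operatorname{ball}(p_t,2r_l)|\le1$. A smallest optimal $Y$ for $G(P_t,w_l,r_l)$ does not cover $p_t$, because removing a point that covers it would add at most $1$ to the second term. So $\Phi$ rises by at least $w_l$. The infimum in $\pi_t$ is $\lesssim w_l$: take $r=0$ if $l=0$, and $r=2r_{l-1}$ otherwise.

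*Doublings.* Suppose $\mathrm{OPT}(P)\le kf$. Move each point to its nearest center in an optimal solution $V$, and call the result $P'$. Let $E_l=w_l|\{p:\operatorname{dist}(p,V)>r_{l+1}\}|$. Summing a geometric series for each point gives $E:=\sum_{l\ge0}E_l\le2^{z+1}k$. By the triangle inequality,

$$G(P,w_l,r_l)\le G(P',w_l,r_{l+1})+E_l,\qquad G(P',w_l,r_{l-2})\le G(P,w_l,r_{l-1})+E_l.\tag{9}$$

Let $m_v$ be the multiplicity of $v$ in $P'$, and let $w'<w$. A location left uncovered by an optimal solution for $G(P',w',r)$ has $m_vw'\le1$. At weight $w$, we can pay $\min\{1,m_vw\}$ for it. Hence

$$G(P',w,r)-G(P',w',r)\le\sum_v\big(\min\{1,m_vw\}-\min\{1,m_vw'\}\big).$$

For $(w,w')=(w_l,w_{l+3})$, the right sides sum over $l\ge0$ to at most $3k$. Doubling $f$ at most doubles each radius, so

$$\Phi(P,2f)\ge\sum_{l\ge0}G(P',w_l,r_{l-2})-E\ge\sum_{l\ge0}G(P',w_{l+3},r_{l+1})-E\ge\Phi(P,f)-3k-2E.$$

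Finally, $\Phi\ge0$ initially. At the end, (9) gives $\Phi\le\sum_l\min\{k,nw_l\}+E\lesssim k\log n$. Lemma A.2 completes the proof. ∎

## B Analysis of Algorithm 1

### B.1 Cost Analysis

The competitive ratio follows from the next lemma and the test in step 2.

**Lemma B.1.** *Rebuild returns a $(1+\epsilon/2)$-approximate solution.*

*Proof.* We may assume $h\le\theta k$, so $f\le\theta\mu$. Let $v$ be tight with anchor $(u,y,R)$. Put $Q=P\cap W\subseteq P_v$ and $\delta=\operatorname{dist}(u,v)$. Condition (7) holds for new anchors as well as kept ones. We have $|Q|\ge\mu/R^z$, and points outside $W$ are at least $3R/4$ from $v$.

We claim that $\delta\le\eta R$. Since $\operatorname{cost}(Q,v)\le\theta\mu$ and $\operatorname{cost}(Q,u)\le2\theta\mu$, Minkowski's inequality gives $\delta\le3\theta^{1/z}R$. This proves the claim when $\theta=(\eta/4)^z$.

For free centers and $z>1$, suppose $\delta>\eta R$. The gradient of $\operatorname{cost}(P_v,\cdot)$ vanishes at $v$. So the gradient of $\operatorname{cost}(Q,\cdot)$ at $v$ has norm at most

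$$z\sum_{p\in P_v\setminus Q}\|p-v\|^{z-1}\le2z\theta\mu/R.$$

By (1) and (7),

$$\sum_{p\in Q}\delta^2(\|p-v\|+\delta)^{z-2}=O_z(\eta\theta\mu+\theta\mu\delta/R)=O_z(\theta\mu\delta/R).$$

If $z\ge2$, the left side is at least $\mu(\delta/R)^z$. If $z<2$, at least half of $Q$ is within $(2\theta)^{1/z}R$ of $v$, so the left side is $\Omega_z(\mu(\delta/R)^2\theta^{1-2/z})$. In both cases $\delta/R=O_z(\theta^{1/\kappa})$. This contradicts $\delta>\eta R$ when $c_z$ is small, and the claim follows.

Replacing $v$ by $u$ thus multiplies the distances of points in $P_v\setminus Q$ by at most $1+2\eta$. Use (7) on $Q$, and sum over the centers. Since $kf\le2\,\mathrm{OPT}(P)$, the cost is at most

$$\big((1+2\eta)^z+3\eta\big)\mathrm{OPT}(P)\le(1+\epsilon/2)\,\mathrm{OPT}(P).\qquad∎$$

### B.2 Consistency Analysis

By the minimality of $R_v$,

$$|\{p\in P:\operatorname{dist}(p,v)<R_v\}|\le\mu/R_v^z.\tag{10}$$

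**Lemma B.2.** *Suppose consecutive rebuilds in a stage return $U$ and $U'$, and $F$ anchors fail in the second. Then $|U'\setminus U|\le O(h\min\{k,1/\theta\})+F$.*

*Proof.* Since $|U'|\le k$, it suffices to prove the bound $O(h/\theta)+F$ when $h\le\theta k$.

We first show that an optimal $V$ has fewer than $6h$ crowded centers. Suppose otherwise. Following Chan et al., 3-color the graph that joins each center to its nearest neighbor, and remove $2h$ crowded centers of one color. By (10), serving a removed cluster $P_v$ from that neighbor costs at most $17^z(\operatorname{cost}(P_v,v)+\mu)$. The new total is at most $17^z(B+2h\mu)=MB$, which contradicts the maximality of $h$.

Thus at most $6h+h/\theta$ centers are not tight. Maximality also gives $|V|>k-2h$. The first rebuild therefore leaves $k-O(h/\theta)$ anchors.

Each anchor has at least $\mu/(2R^z)$ points within $R/8$ of $y$. This follows from Markov's inequality at its creation, since $\theta\le8^{-z}/2$. If the new optimum has no center within $R/4$ of $y$, these points cost at least $\theta\mu$. The regions are disjoint, so this happens to at most $h/\theta$ anchors. Every other unmatched anchor has a non-tight center in its region. Hence at least $k-O(h/\theta)-F$ anchors are kept. ∎

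**Lemma B.3.** *The total number of failures is $\lesssim\epsilon^{-1}\sum_t\pi_t$.*

*Proof.* Let $(u,y,R)$ fail when matched to $v$. Let $J$ be the multiset of points that arrived in its region after its creation. Regions that exist at the same time are disjoint, so each arrival belongs to at most one such $J$. It suffices to show that the scores in $J$ sum to $\gtrsim\eta$.

*Case $R>4R_v$.* The ball $\operatorname{ball}(v,R_v)\subseteq\operatorname{ball}(y,R/2)$ now holds $m\ge\mu/R_v^z\ge4\mu/R^z$ points. By (10) at the time of creation, at least $3m/4$ of them are in $J$. Since $v$ is tight, $\operatorname{ball}(v,2R_v)$ holds at most $m+\theta\mu/R_v^z\le2m$ points. By (8) with $r=R_v$, each of those $3m/4$ points has score at least $1/(2m)$.

*Case $R\le4R_v$.* Put $X=\operatorname{cost}(J,u)$ and $Y=\operatorname{cost}(P_v,v)$. The optimality of $u$ at its creation gives

$$\operatorname{cost}(P\cap W,u)\le\operatorname{cost}(P\cap W,v)+X.$$

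The failure of (7) therefore implies $X>\eta(f+Y)$.

Minkowski's inequality at the time of creation gives $\operatorname{dist}(u,y)\le2\theta^{1/z}R\le R/4$. So $\operatorname{dist}(u,v)\le R/2$, and points outside $W$ are at most twice as far from $u$ as from $v$. Hence $Z:=\operatorname{cost}(P_v,u)\le X+2^zY$.

For $p\in J$ with $p\ne u$, let $r=\operatorname{dist}(p,u)/2\le5R/8$. All data in $\operatorname{ball}(p,r)\subseteq\operatorname{ball}(v,8R_v)$ lies in $P_v$ and is at least $r$ from $u$. There are thus at most $Z/r^z$ such points. By (8), the score of $p$ is at least $r^z/(f+Z)$. The scores in $J$ sum to at least $2^{-z}X/(f+X+2^zY)\gtrsim\eta$. ∎

**Lemma B.4.** *Let times $t-1$ and $t$ lie in the same stage, and put $L=\operatorname{dist}(p_t,C_{t-1})$. Then $\min\{L^z,\mu\}\lesssim\mu\pi_t$. If $h\ge2$ and $L^z>\mu$, then the insertion and the first swap of step 2, if any, together raise the cost by $\lesssim\mu\pi_t$.*

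*Proof.* We first show that adding any candidate $c$ to $C=C_{t-1}$ lowers the cost of $P_{t-1}$ by $\lesssim\mu$. If $h=1$, the whole cost is at most $2\mu$. If $h\ge2$, Lemma A.1 with $g=h-1$ and $j=1$ gives $C^-\subseteq C$ with at most $k-1$ centers and extra cost $\lesssim\mu$. Adding $c$ to both sets cannot increase this difference. The swap to $C^-\cup\{c\}$ saves at most $\mu$, by step 3. This proves the assertion.

Now let $c$ be a candidate nearest to $p_t$, at distance $a$. If $L\le8a$, then $L^z\lesssim f\pi_t\le\mu\pi_t$. Otherwise, each earlier point in $\operatorname{ball}(p_t,L/4)$ saves at least $(3L/4)^z-(3L/8)^z\gtrsim L^z$ when $c$ is added. This ball therefore holds $\lesssim1+\mu/L^z$ points, and (8) gives the first statement.

For the second statement, we have $\pi_t\gtrsim1$. The swap to $C^-\cup\{c\}$ would leave a net increase $\lesssim\mu+a^z\lesssim\mu\pi_t$. Descend either makes a swap at least as good, or stops at a cost at most $\mu$ higher. ∎

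*Proof of Theorem 3.1(2).* Cut each stage into *phases* at its rebuilds. An insertion that triggers a rebuild in step 2 belongs to the phase that it ends. Fix a phase, and let $S$ be the total score of its insertions. By Lemma B.4, the number of insertions with $L^z>\mu$ is $\lesssim S$.

Suppose $h\ge2$. Group each such insertion with its first swap. The insertions then raise the cost by $\lesssim\mu S$ in total. Every other swap lowers it by more than $\mu$, and the phase starts at cost at most $2B$. So the phase has $\lesssim h+S$ swaps.

If the phase ends with a rebuild in step 2, then its cost rose by at least $\epsilon B/4$, by Lemma B.1 and the monotonicity of the optimum. Hence $S\gtrsim\epsilon h$. This also holds for $h=1$: either some insertion has $L^z>\mu$ and $S\gtrsim1$, or the same cost estimate applies.

A rebuild in step 2 changes at most $|U'\setminus U|$ centers, plus one for each swap of the phase. By Lemma B.2, such a phase and its closing rebuild together make

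$$\lesssim\epsilon^{-1}\min\{k,1/\theta\}\,S+F$$

changes. The first rebuild and the last phase of a stage contribute $\lesssim k+S$. Summing over all phases and applying Lemmas A.2, A.3 and B.3 gives (6). ∎
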